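# SHARP SUBPROBLEM TOLERANCES FOR A DAI-YUAN TYPE CONJUGATE GRADIENT METHOD FOR MULTIOBJECTIVE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of the sufficient descent Dai-Yuan type conjugate gradient method of [J. W. Peng, T. Tan and J. C. Yao, J. Nonlinear Convex Anal. 25 (2024), 2975–2990] solves a convex subproblem for the multiobjective steepest descent direction $v(x)$. We determine how accurately this must be done, for problems with a bounded level set and $L$-Lipschitz gradients and for Wolfe line searches with Armijo constant at most $1/2$. If the subproblems are solved to relative tolerances $\delta_k>0$ with $\sup_k\delta_k<1$, then $\liminf_k\|v(x_k)\|=0$ is guaranteed if and only if $\sum_k(\sum_{j\le k}\sqrt{\delta_j})^{-2}=\infty$. Necessity is shown on two strongly convex quadratics in $\mathbb R^3$. For a constant tolerance $\delta\le1/2$ and $m\ge2$ possibly nonconvex objectives, each of which can decrease by at most $\Delta$, the worst-case value of $\inf_k\|v(x_k)\|$ has the exact order $\sqrt{mL\Delta/(m+\log(1/\delta))}$. In contrast, every constant tolerance $\delta<1$ gives convergence when the approximate directions are convex combinations of the negative gradients.

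2020 *Mathematics Subject Classification.* 90C29, 90C30, 65K05.

*Key words and phrases.* Multiobjective optimization, conjugate gradient method, inexact subproblem, global convergence, lower bound.

## 1. Introduction

We study the multiobjective optimization problem (in short, MOP)

$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x))^\top \tag{1.1}$$

with continuously differentiable objectives. Nonlinear conjugate gradient methods (in short, CGMs) for (1.1) were introduced by Lucambio Pérez and Prudente [11]. They have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=v(x_0),\qquad d_k=v(x_k)+\beta_kd_{k-1}\quad(k\ge1),$$

where $v(x)$ is the multiobjective steepest descent direction. Global convergence means that $\liminf_k\|v(x_k)\|=0$ unless the method stops at a Pareto critical point.

Peng, Tan and Yao [13] extended to (1.1) the modification of the Dai-Yuan (in short, DY) parameter [2] due to Jiang and Jian [10]. Their method, called NMDY, gives sufficient descent for any line search, and they stated its global convergence under the standard Wolfe conditions. Later, Lucambio Pérez and Prudente [12] proved a general convergence theorem that covers the unmodified Fletcher-Reeves and DY parameters under suitable line searches. That theorem also applies to NMDY (see Remark 4.4).

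These results use $v(x_k)$ exactly. However, $v(x)$ is the solution of a convex program, and the experiments in [13] compute it with an iterative solver. For the steepest descent method this causes no difficulty, since any fixed relative tolerance $\delta<1$ in the subproblem preserves convergence [5, 8]. Inexact subproblems have also been analyzed for projected and proximal gradient methods [6, 4]. Accelerated scalar methods are known to accumulate gradient errors [3, 15], but we know of no sharp result on inexact subproblems for multiobjective CGMs. The descent estimates of [13] survive any tolerance (Lemma 3.2), which leads to two questions:

(i) For which tolerances $\delta_k$ does NMDY remain globally convergent?

(ii) How close to criticality is NMDY guaranteed to come with a constant tolerance?

We answer both for problems with a bounded level set and $L$-Lipschitz gradients. The negative results assume that the Armijo constant satisfies $\rho\le1/2$, and they hold for all values of the other parameters of the method.

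For (i), positive tolerances bounded away from $1$ guarantee global convergence if and only if

$$\sum_{k=0}^\infty\Big(\sum_{j=0}^k\sqrt{\delta_j}\Big)^{-2}=\infty \tag{1.2}$$

(Theorem 5.4). Thus tolerances of order $(\log k)/k$ suffice, whereas tolerances of order $(\log k)^s/k$ with $s>1$ do not, and neither does any positive constant. The counterexample is a rescaled three-variable version of JOS1, the first test problem of [13]. On this problem, with a constant tolerance, failure is also caused by an idealized warm start of the subproblem and by certain unbiased random errors (Proposition 5.6). On the other hand, no decay of the tolerances is needed if the directions come from feasible points of the dual subproblem (Theorem 4.3).

For (ii), let $m\ge2$ and $\delta_k\equiv\delta\le1/2$, allow nonconvex objectives, and suppose that each objective can decrease by at most $\Delta$ on the level set. Then the worst-case value of $\inf_k\|v(x_k)\|$ is

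$$\sqrt{\frac{mL\Delta}{m+\log(1/\delta)}} \tag{1.3}$$

up to factors that depend only on the parameters of the method (Theorems 4.5 and 5.7). So, when $\varepsilon^2/(L\Delta)$ is small, the number of correct *digits* in the subproblem that is needed to guarantee an iterate with $\|v(x_k)\|\le\varepsilon$ is of order $mL\Delta/\varepsilon^2$.

Two earlier ideas are used. The upper bounds rely on the cross-term estimate of [12, Lemma 4.2]. The planar recursion behind the lower bounds is a perturbed form of Powell's analysis [14] of the Fletcher-Reeves method on a spherical quadratic.

Section 2 fixes the notation, and Section 3 states the inexact method. The upper bounds are proved in Section 4 and the matching lower bounds in Section 5. Section 6 concludes.

## 2. Preliminaries

We write $\Xi_m=\{1,\dots,m\}$ and use the Euclidean inner product and norm. Put

$$\mathcal Q(x,d)=\max_{i\in\Xi_m}\langle\nabla F_i(x),d\rangle,\qquad \mathcal C(x)=\operatorname{conv}\{\nabla F_i(x):i\in\Xi_m\}.$$

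The function $\mathcal Q(x,\cdot)$ is sublinear, and $x$ is *Pareto critical* if it is nonnegative. The direction subproblem is

$$\min_{d\in\mathbb R^n}\ \varphi_x(d):=\mathcal Q(x,d)+\tfrac12\|d\|^2. \tag{2.1}$$

Its solution is denoted by $v(x)$ and its optimal value by $\theta(x)$.

**Proposition 2.1** ([5, 8])**.** *The vector $-v(x)$ is the element of least norm in $\mathcal C(x)$, and $\theta(x)=-\frac12\|v(x)\|^2$. The map $v$ is continuous and vanishes exactly at the Pareto critical points.*

**Definition 2.2** ([5, 8])**.** Let $0\le\delta<1$. A vector $w$ is a *$\delta$-approximate* steepest descent direction at $x$ if

$$\varphi_x(w)\le(1-\delta)\theta(x). \tag{2.2}$$

It is *scalarization compatible* if $-w\in\mathcal C(x)$.

The dual of (2.1) minimizes $\|\sum_i\lambda_i\nabla F_i(x)\|^2$ over the unit simplex. Hence the scalarization compatible directions are those given by dual feasible points.

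**Proposition 2.3.** *If $w$ is $\delta$-approximate at $x$ and $v=v(x)$, then*

$$\|w-v\|\le\sqrt\delta\,\|v\|,\qquad -\mathcal Q(x,w)\ge\max\Big\{\tfrac{1-\delta}2\|v\|^2,\ \sqrt{1-\delta}\,\|v\|\|w\|\Big\}.$$

*In particular, $w=0$ if and only if $x$ is Pareto critical.*

*Proof.* Strong convexity gives $\frac12\|w-v\|^2\le\varphi_x(w)-\theta(x)\le\frac\delta2\|v\|^2$. Moreover, (2.2) reads $-2\mathcal Q(x,w)\ge\|w\|^2+(1-\delta)\|v\|^2$, which implies the second estimate. The last assertion follows from the first estimate. □

We shall also use the Whitney-Glaeser extension theorem.

**Proposition 2.4** ([16, 7]; see also [1])**.** *Let $X\subset\mathbb R^n$ be closed. Suppose that $f:X\to\mathbb R$ and $G:X\to\mathbb R^n$ satisfy*

$$\|G(x')-G(x)\|\le\Gamma\|x'-x\|,\qquad |f(x')-f(x)-\langle G(x),x'-x\rangle|\le\Gamma\|x'-x\|^2$$

*for all $x,x'\in X$. Then some $H\in C^1(\mathbb R^n)$ satisfies $H=f$ and $\nabla H=G$ on $X$ and has a $c(n)\Gamma$-Lipschitz gradient, where $c(n)$ depends only on $n$.*

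## 3. An inexact DY type conjugate gradient method for MOPs

For $0<\rho<\sigma<1$, the Wolfe conditions of [11] are

$$F_i(x_k+\alpha_kd_k)\le F_i(x_k)+\rho\alpha_k\mathcal Q(x_k,d_k)\quad(i\in\Xi_m), \tag{3.1}$$

$$\mathcal Q(x_k+\alpha_kd_k,d_k)\ge\sigma\mathcal Q(x_k,d_k). \tag{3.2}$$

The strong Wolfe conditions also require $\mathcal Q(x_k+\alpha_kd_k,d_k)\le-\sigma\mathcal Q(x_k,d_k)$. We call a line search *exact* if $\mathcal Q(x_k+\alpha_kd_k,d_k)=0$.

**Algorithm 1 (inexact NMDY)**

*Step 0.* Choose $0<\rho<\sigma<1$, $\mu>1$, tolerances $0<\delta_k\le\bar\delta<1$ and $x_0\in\mathbb R^n$. Set $k=0$.

*Step 1.* Find a $\delta_k$-approximate steepest descent direction $w_k$ at $x_k$. If $w_k=0$, stop.

*Step 2.* If $k=0$, put $d_0=w_0$. Otherwise put $d_k=w_k+\beta_kd_{k-1}$, where

$$\beta_k=\frac{-\mathcal Q(x_k,w_k)}{\max\{\mathcal Q(x_k,d_{k-1})-\mathcal Q(x_{k-1},d_{k-1}),\ \mu|\mathcal Q(x_k,d_{k-1})|\}}. \tag{3.3}$$

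*Step 3.* Find $\alpha_k>0$ satisfying (3.1) and (3.2).

*Step 4.* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

**Remark 3.1.** (i) A *run* is any sequence $\{x_k,w_k,d_k,\alpha_k\}$ that obeys these rules. The runs with $w_k=v(x_k)$ for all $k$ are those of [13, Algorithm 1].

(ii) If $F$ is bounded below on the initial level set, then Wolfe steps exist along every descent direction from a point of that set [12, Proposition 2.3].

We write

$$q_k=-\mathcal Q(x_k,w_k),\qquad p_k=-\mathcal Q(x_k,d_k),\qquad c=1-1/\mu.$$

The next lemma carries [13, Lemmas 3.2 and 3.3] over to inexact directions.

**Lemma 3.2.** *As long as Algorithm 1 does not stop, $p_k\ge cq_k>0$ for $k\ge0$, and $0<\beta_k\le p_k/p_{k-1}$ for $k\ge1$.*

*Proof.* Proposition 2.3 gives $q_k>0$, and $p_0=q_0$. Suppose that $p_{k-1}>0$. Let $b=\mathcal Q(x_k,d_{k-1})$ and $D=\max\{b+p_{k-1},\mu|b|\}$. Then $D>0$ and $\beta_k=q_k/D>0$. By sublinearity,

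$$p_k\ge q_k-\beta_kb=\beta_k(D-b).$$

Both assertions follow, because $D-b\ge cD$ and $D-b\ge p_{k-1}$. □

## 4. Convergence analysis

We use the two conditions of [13]. Our constant $L$ refers to the individual gradients rather than to the Jacobian.

**Condition A1.** The level set $\mathcal L(x_0)=\{x:F_i(x)\le F_i(x_0)\text{ for all }i\in\Xi_m\}$ is bounded.

**Condition A2.** Each $\nabla F_i$ is $L$-Lipschitz on an open convex set containing $\mathcal L(x_0)$.

Under Condition A1 there is a number $\Delta>0$ such that

$$F_i(x_0)-F_i(x)\le\Delta\qquad(x\in\mathcal L(x_0),\ i\in\Xi_m). \tag{4.1}$$

For an infinite run, define

$$u_k=\frac{d_k}{p_k},\quad r_k=\|u_k\|,\quad D_k=\sum_{i=1}^m\big(F_i(x_k)-F_i(x_{k+1})\big),\quad \eta_k=\frac{\operatorname{dist}(-w_k,\mathcal C(x_k))}{\|v(x_k)\|}.$$

Then $\sum_kD_k\le m\Delta$. Propositions 2.1 and 2.3 give $\eta_k\le\sqrt{\delta_k}$, and $\eta_k=0$ when $w_k$ is scalarization compatible.

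The two estimates in the next lemma are essentially [13, Lemma 4.1] and [12, Lemma 4.2]. We include the short proof.

**Lemma 4.1.** *Let Conditions A1 and A2 hold, and put $M=\frac1{1-\sigma}+\frac1{2\rho}$. In an infinite run, for all $k\ge0$ and $i\in\Xi_m$,*

$$F_i(x_k)-F_i(x_{k+1})\ge\frac{\rho(1-\sigma)}{Lr_k^2}, \tag{4.2}$$

$$-\langle\nabla F_i(x_{k+1}),u_k\rangle\le MLD_kr_k^2. \tag{4.3}$$

*In particular, $\sum_kr_k^{-2}<\infty$.*

*Proof.* Let $\tau=\alpha_kp_k$, so that $x_{k+1}=x_k+\tau u_k$ and $\mathcal Q(x_k,u_k)=-1$. By (3.1), (3.2) and Condition A2,

$$\rho\tau\le F_i(x_k)-F_i(x_{k+1})\le D_k,\qquad 1-\sigma\le\mathcal Q(x_{k+1},u_k)-\mathcal Q(x_k,u_k)\le L\tau r_k^2.$$

This proves (4.2), and summation gives the last assertion. Taylor's inequality at $x_{k+1}$ yields

$$-\langle\nabla F_i(x_{k+1}),u_k\rangle\le\frac{D_k}\tau+\frac L2\tau r_k^2.$$

Inserting $1/\tau\le Lr_k^2/(1-\sigma)$ and $\tau\le D_k/\rho$, we obtain (4.3). □

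**Lemma 4.2.** *Let Conditions A1 and A2 hold, and consider an infinite run with $\|v(x_k)\|\ge\varepsilon>0$ for all $k$. Put*

$$A=\frac2{c(1-\bar\delta)},\qquad z_k=\frac{\varepsilon r_k}A,\qquad \xi_k=\frac{2AMLD_{k-1}}{\varepsilon^2}.$$

*Then $z_0\le1$ and*

$$z_k^2\le(1+\xi_k)z_{k-1}^2+2\eta_kz_{k-1}+1\qquad(k\ge1). \tag{4.4}$$

*Proof.* Proposition 2.3 and Lemma 3.2 give

$$\frac1{p_k}\le\frac A{\|v(x_k)\|^2},\qquad \frac{\|w_k\|}{p_k}\le\frac A{\|v(x_k)\|}. \tag{4.5}$$

In particular, $z_0\le1$. For $k\ge1$, Lemma 3.2 shows that

$$u_k=\frac{w_k}{p_k}+\gamma_ku_{k-1},\qquad \gamma_k=\frac{\beta_kp_{k-1}}{p_k}\in(0,1].$$

Choose $g\in\mathcal C(x_k)$ with $\|w_k+g\|=\eta_k\|v(x_k)\|$. Since (4.3) passes to convex combinations,

$$\langle w_k,u_{k-1}\rangle=-\langle g,u_{k-1}\rangle+\langle w_k+g,u_{k-1}\rangle\le MLD_{k-1}r_{k-1}^2+\eta_k\|v(x_k)\|r_{k-1}.$$

The right-hand side is nonnegative. Expanding $\|u_k\|^2$ and using $\gamma_k\le1$ and (4.5), we get

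$$r_k^2\le(1+\xi_k)r_{k-1}^2+\frac{2A\eta_k}\varepsilon r_{k-1}+\frac{A^2}{\varepsilon^2}.$$

Multiplication by $\varepsilon^2/A^2$ gives (4.4). □

**Theorem 4.3.** *Let Conditions A1 and A2 hold. An infinite run of Algorithm 1 satisfies $\liminf_k\|v(x_k)\|=0$ whenever*

$$\sum_{k=0}^\infty\Big(1+\sum_{j=1}^k\eta_j\Big)^{-2}=\infty. \tag{4.6}$$

*In particular, this is the case if the tolerances satisfy (1.2), or if every $w_k$ is scalarization compatible.*

*Proof.* Suppose that the conclusion fails. No $v(x_k)$ vanishes, so Lemma 4.2 applies with some $\varepsilon>0$. The products $P_k=\prod_{j=1}^k(1+\xi_j)$ are at least $1$, and they are bounded because $\sum_kD_k<\infty$. By (4.4), the numbers $\zeta_k=z_k/\sqrt{P_k}$ satisfy

$$\zeta_0\le1,\qquad \zeta_k^2\le(\zeta_{k-1}+\eta_k)^2+1.$$

Let $E_k=\sum_{j=1}^k\eta_j$. Since $(\sqrt k+E_k)^2+1\le(\sqrt{k+1}+E_k)^2$, induction gives $\zeta_k\le\sqrt{k+1}+E_k$. As $\sum_kr_k^{-2}<\infty$, the sequence

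$$\omega_k=\min\{(k+1)^{-1},\ (1+E_k)^{-2}\}$$

is summable. It is also nonincreasing, so $(k+1)\omega_k\to0$. Hence $\omega_k=(1+E_k)^{-2}$ for large $k$, which contradicts (4.6).

Condition (1.2) implies (4.6), because $1+E_k\le(1+\delta_0^{-1/2})\sum_{j=0}^k\sqrt{\delta_j}$. For scalarization compatible directions, $E_k=0$. □

**Remark 4.4.** The last step in the proof of [13, Theorem 4.4] treats $\sum_k\vartheta^{-2}$ as divergent, although $|\vartheta|$ grows linearly with $k$ there. Under Conditions A1 and A2 the conclusion of that theorem is nevertheless correct. It is the case $w_k=v(x_k)$ of Theorem 4.3, and it also follows from [12, Theorem 4.3] with $p_k$ as the auxiliary sequence. We claim no novelty for this exact case.

We next bound the accuracy attained with a constant tolerance.

**Theorem 4.5.** *Let Conditions A1 and A2 and (4.1) hold, and let $\delta_k\equiv\delta\in(0,1/2]$. Every run of Algorithm 1 satisfies*

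$$\inf_k\|v(x_k)\|^2\le C_1\frac{mL\Delta}{m+\log(1/\delta)},$$

*where $C_1$ depends only on $\rho$, $\sigma$ and $\mu$.*

*Proof.* We may assume that the run is infinite and that $\varepsilon=\inf_k\|v(x_k)\|>0$. Apply Lemma 4.2 with $\bar\delta=1/2$, and put $A'=A^2/(\rho(1-\sigma))$. Summing (4.2) over $i$ gives

$$\frac m{z_k^2}\le\frac{A'LD_k}{\varepsilon^2}. \tag{4.7}$$

Thus $z_k\to\infty$. Let $N\ge1$ be the first index with $z_N>\delta^{-1/2}$. For $1\le k\le N$ we have $\eta_kz_{k-1}\le1$, so (4.4) and (4.7) give

$$\log\frac{z_k^2}{z_{k-1}^2}\le\xi_k+\frac3{z_{k-1}^2}\le(2AM+3A')\frac{LD_{k-1}}{\varepsilon^2}.$$

Summing over $k$ and using $z_0\le1$, we obtain

$$\log(1/\delta)\le(2AM+3A')\,mL\Delta/\varepsilon^2.$$

Also, (4.7) with $k=0$ gives $m\le A'mL\Delta/\varepsilon^2$. Adding these two inequalities proves the theorem with $C_1=2AM+4A'$. □

## 5. Lower bounds

Throughout this section $\rho\le1/2$, while $\sigma\in(\rho,1)$ and $\mu>1$ are arbitrary. The first lemma allows us to recognize a run.

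**Lemma 5.1.** *Let $x_k,u_k\in\mathbb R^n$ and $\tau_k,q_k>0$ be given for $k\ge0$, and put $u_{-1}=0$. Suppose that for every $k\ge0$:*

(a) *$x_{k+1}=x_k+\tau_ku_k$, and $F_i(x_{k+1})\le F_i(x_k)-\tau_k/2$ for all $i\in\Xi_m$;*

(b) *$\mathcal Q(x_k,u_{k-1})=0$ and $\mathcal Q(x_k,u_k)=\mathcal Q(x_k,u_k-u_{k-1})=-1$;*

(c) *$w_k:=q_k(u_k-u_{k-1})$ is $\delta_k$-approximate at $x_k$.*

*Then $x_k$, $w_k$, $d_k=q_ku_k$ and $\alpha_k=\tau_k/q_k$ form an infinite run of Algorithm 1 with exact line searches.*

*Proof.* By (b), $\mathcal Q(x_k,w_k)=\mathcal Q(x_k,d_k)=-q_k$ and $\mathcal Q(x_{k+1},d_k)=0$. So $w_k\ne0$, the line searches are exact, and (3.2) holds. We have $d_0=w_0$. For $k\ge1$, (3.3) gives $\beta_k=q_k/q_{k-1}$, and hence $w_k+\beta_kd_{k-1}=d_k$. Finally, $\rho\alpha_k\mathcal Q(x_k,d_k)=-\rho\tau_k\ge-\tau_k/2$, so (a) implies (3.1). □

Let $R$ be a rotation of $\mathbb R^2$ by a right angle. Let $s_0,s_1,\dots$ be real numbers whose partial sums $S_k=\sum_{j=0}^ks_j$ are nonzero. Starting from $y_0\in\mathbb R^2\setminus\{0\}$, define

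$$U_k=\frac{-y_k+S_kRy_k}{\|y_k\|^2},\qquad \tau_k=\frac{\|y_k\|^2}{1+S_k^2},\qquad y_{k+1}=y_k+\tau_kU_k. \tag{5.1}$$

We also put $S_{-1}=0$ and $U_{-1}=0$.

**Lemma 5.2.** *The recursion (5.1) is well defined, and for $k\ge0$,*

$$y_k=(I-S_k^{-1}R)y_{k+1},\qquad \|y_{k+1}\|^2=\frac{\|y_k\|^2}{1+S_k^{-2}}=\|y_k\|^2-\tau_k, \tag{5.2}$$

$$U_{k-1}=\frac{S_{k-1}Ry_k}{\|y_k\|^2},\qquad U_k-U_{k-1}=\frac{-y_k+s_kRy_k}{\|y_k\|^2}. \tag{5.3}$$

*In particular, $\langle y_k,U_{k-1}\rangle=0$ and $\langle y_k,U_k\rangle=-1$.*

*Proof.* By (5.1), $y_{k+1}=\frac{S_k}{1+S_k^2}(S_kI+R)y_k$. Since $R^2=-I$ and $Ry\perp y$, this gives (5.2) and shows that $y_{k+1}\ne0$. It also gives

$$\frac{S_kRy_{k+1}}{\|y_{k+1}\|^2}=\frac{(S_kR-I)y_k}{\|y_k\|^2}=U_k.$$

This is the first identity in (5.3), and the second follows by subtraction. □

Write $x=(y,t)\in\mathbb R^2\times\mathbb R$, and call a vector *horizontal* if its last coordinate is zero. Our first example is

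$$F_1(y,t)=\tfrac12\|y\|^2+\tfrac12(t-1)^2,\qquad F_2(y,t)=\tfrac12\|y\|^2+\tfrac12(t+1)^2. \tag{5.4}$$

Up to a similarity of $\mathbb R^3$ and a positive factor, this is the problem JOS1 [9] with $n=3$. It satisfies Conditions A1 and A2.

For $|t|\le1$ we have $v(y,t)=(-y,0)$, and $\mathcal Q((y,t),(d',d''))=\langle y,d'\rangle+td''+|d''|$. Therefore $(d',d'')$ is $\delta$-approximate at such a point if and only if

$$\|d'+y\|^2+2(td''+|d''|)+(d'')^2\le\delta\|y\|^2. \tag{5.5}$$

**Lemma 5.3.** *Let $y_0\ne0$ and $|t_0|\le1$. Suppose that $a_k>0$, $S_k\ne0$ and $(a_k-1)^2+a_k^2s_k^2\le\delta_k$ for all $k$. Then Algorithm 1 has a run on (5.4) with exact line searches in which*

$$x_k=(y_k,t_0),\qquad w_k=a_k(-y_k+s_kRy_k,\,0),\qquad \|v(x_k)\|^2=\|y_0\|^2\prod_{j<k}(1+S_j^{-2})^{-1}.$$

*In particular, $\inf_k\|v(x_k)\|>0$ if $\sum_kS_k^{-2}<\infty$.*

*Proof.* Apply Lemma 5.1 with $u_k=(U_k,0)$ and $q_k=a_k\|y_k\|^2$. Conditions (a) and (b) follow from Lemma 5.2, and (c) follows from (5.3) and (5.5). The product formula follows from (5.2). □

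**Theorem 5.4.** *Let $\rho\le1/2$ and $0<\delta_k\le\bar\delta<1$. The following statements are equivalent.*

(i) *Condition (1.2) holds.*

(ii) *Under Conditions A1 and A2, every infinite run of Algorithm 1 satisfies $\liminf_k\|v(x_k)\|=0$.*

(iii) *Every infinite run on (5.4) with exact line searches satisfies $\liminf_k\|v(x_k)\|=0$.*

*Proof.* Theorem 4.3 shows that (i) implies (ii), and (iii) is a special case of (ii). If (i) fails, then Lemma 5.3 with $a_k=1$ and $s_k=\sqrt{\delta_k}$ gives a run that violates (iii). □

**Remark 5.5.** (i) If $\delta_k$ is of order $(\log k)^s/k$, then $\sum_{j\le k}\sqrt{\delta_j}$ is of order $\sqrt k(\log k)^{s/2}$. So (1.2) holds exactly when $s\le1$.

(ii) For $\delta_k\equiv\delta$, Euler's product for $\sinh$ shows that the run in the proof satisfies

$$\lim_{k\to\infty}\|v(x_k)\|^2=\|v(x_0)\|^2\,\frac{\pi/\sqrt\delta}{\sinh(\pi/\sqrt\delta)}>0.$$

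By continuity of $v$, none of its accumulation points is Pareto critical.

The harmful errors can arise from simple rules. Part (i) below models a warm start, in which the previous solution of the subproblem is changed only as much as the tolerance requires.

**Proposition 5.6.** *Let $\rho\le1/2$ and $\delta_k\equiv\delta\in(0,1)$. Apply Algorithm 1 with exact line searches to (5.4), starting from $(y_0,t_0)$ with $y_0\ne0$ and $|t_0|\le1$.*

(i) *Let $w_0$ be a horizontal $\delta$-approximate direction that is not parallel to $v(x_0)$. For $k\ge1$, let $w_k$ be the $\delta$-approximate direction at $x_k$ nearest to $w_{k-1}$. Then $\inf_k\|v(x_k)\|>0$.*

(ii) *Let $h\in(0,\sqrt{\delta/2}\,]$ be irrational, and let $\nu_k$ be independent and uniform on $\{-1,1\}$. If $w_k=v(x_k)+\nu_kh(-y_k+Ry_k,0)$ at $x_k=(y_k,t_0)$, then $\inf_k\|v(x_k)\|>0$ almost surely.*

*Proof.* Exact steps on (5.4) are unique, and $y_k$ in (5.1) depends only on $y_0$ and $s_0,\dots,s_{k-1}$. It therefore suffices to identify $a_k$ and $s_k$ in Lemma 5.3 recursively.

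(i) By (5.5), every horizontal $\delta$-approximate direction at $(y,t_0)$, $y\ne0$, has the form $a(-y+sRy,0)$ with $a>0$ and $(a-1)^2+a^2s^2\le\delta$. Replacing $R$ by $-R$ if necessary, we may assume that $s_0>0$.

Suppose that $w_0,\dots,w_{k-1}$ are horizontal and that $0<s_0\le\dots\le s_{k-1}$. Replacing $d''$ by $0$ preserves (5.5), so $w_k$ is horizontal too. We now identify horizontal vectors with elements of $\mathbb R^2$. The vector

$$\tilde w=a_{k-1}(-I+s_{k-1}R)y_k$$

is $\delta$-approximate at $x_k$, and (5.2) gives $w_{k-1}=\tilde w-S_{k-1}^{-1}R\tilde w$. Since $w_k$ is the projection of $w_{k-1}$ onto a closed convex set containing $\tilde w$,

$$0\ge\langle w_{k-1}-w_k,\tilde w-w_k\rangle=\|\tilde w-w_k\|^2+S_{k-1}^{-1}\langle R\tilde w,w_k\rangle.$$

Now $\langle R\tilde w,w_k\rangle=a_{k-1}a_k\|y_k\|^2(s_{k-1}-s_k)$, so $s_k\ge s_{k-1}$. By induction, $S_k\ge(k+1)s_0$ for all $k$, and Lemma 5.3 applies.

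(ii) Here $a_k=1+\nu_kh$ and $s_k=\nu_kh/(1+\nu_kh)$, so $(a_k-1)^2+a_k^2s_k^2=2h^2\le\delta$. No $S_k$ vanishes, because $(1+h)/(1-h)$ is irrational. By the strong law of large numbers, $S_k/k\to-h^2/(1-h^2)\ne0$ almost surely. Hence $\sum_kS_k^{-2}<\infty$ almost surely. □

The limit in Remark 5.5(ii) is very small when $\delta$ is small. To attain the much larger level (1.3), we first use exact directions along a spiral in $\mathbb R^3$. There the objectives take turns in making $S_k$ grow to order $\delta^{-1/2}$, at a total cost of order $m+\log(1/\delta)$ in their values. After that, errors of size $\sqrt\delta$ suffice to keep $\|v(x_k)\|$ above an absolute constant.

**Theorem 5.7.** *There is an absolute constant $c_1>0$ with the following property. Let $\rho\le1/2$, $m\ge2$, $L,\Delta>0$ and $\delta_k\equiv\delta\in(0,1/2]$. There are coercive functions $F_1,\dots,F_m$ on $\mathbb R^3$ with $L$-Lipschitz gradients, a point $x_0$ with $F_i(x_0)-\min F_i\le\Delta$ for all $i$, and an infinite run of Algorithm 1 from $x_0$ with exact line searches such that*

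$$\|v(x_k)\|^2\ge c_1\frac{mL\Delta}{m+\log(1/\delta)}\qquad\text{for all }k\ge0.$$

*Proof.* The letter $C$ denotes positive absolute constants, which may change from line to line.

*Step 1: the iterates.* Put $N=\lceil\delta^{-1/2}\rceil$, $K=2N$ and

$$b_k=\min\{1,\max\{0,2-k/N\}\},\qquad B_k=\sum_{j=0}^kb_j,\qquad s_k=\begin{cases}b_k,&k<K,\\ \sqrt\delta,&k\ge K,\end{cases}$$

with $B_{-1}=0$. Thus $b_k=1$ for $k\le N$ and $b_k=0$ for $k\ge K$. Start (5.1) from a unit vector $y_0$, and define

$$t_0=0,\qquad t_{k+1}=t_k+\tau_kB_k,\qquad x_k=(y_k,t_k),\qquad u_k=(U_k,B_k).$$

Then $x_{k+1}=x_k+\tau_ku_k$. Separating the ranges $k\le N$, $N<k<K$ and $k\ge K$, we find

$$\sum_{k\ge0}S_k^{-2}\le\frac{\pi^2}6+\frac{N-1}{(N+1)^2}+\sum_{j\ge1}\frac1{(N+j\sqrt\delta)^2}\le\frac{\pi^2}6+\frac14+\frac1{N\sqrt\delta}<3.$$

By (5.2), it follows that

$$e^{-3}\le\|y_k\|^2\le1\qquad(k\ge0). \tag{5.6}$$

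Also $\sum_k\tau_k\le1$ by (5.2), and $1\le B_k\le K$ for $k\ge0$. So $t_k$ increases, and all iterates lie in the cylinder

$$Z=\{(y,t):\|y\|\le1,\ 0\le t\le K\}.$$

For $0\le k<K$ we have $B_k=S_k$ and $\max\{1,(k+1)/2\}\le S_k\le k+1$. Hence

$$\frac{e^{-3}}{2(k+1)}\le t_{k+1}-t_k=\frac{\|y_k\|^2S_k}{1+S_k^2}\le\min\Big\{\frac12,\frac2{k+1}\Big\}. \tag{5.7}$$

In the same range, $\|y_{k+1}-y_k\|\le1/S_k\le2/(k+1)$ and $|b_{k+1}-b_k|\le1/N\le2/(k+1)$. Consequently,

$$\|x_{k+1}-x_k\|+|b_{k+1}-b_k|\le C(t_{k+1}-t_k)\qquad(0\le k<K). \tag{5.8}$$

Summing (5.7) gives

$$T:=t_K\le2(1+\log K)\le C\log(1/\delta). \tag{5.9}$$

*Step 2: the gradient data.* Put $\kappa_k=1+b_k^2+b_k^2\|y_k\|^2\in[1,3]$ and

$$g_k=\kappa_k^{-1}\big(y_k-b_kRy_k,\ -b_k\|y_k\|^2\big),\qquad h_k=g_k-(y_k,0).$$

Direct calculation gives

$$\|g_k\|^2=\langle g_k,(y_k,0)\rangle=\|y_k\|^2/\kappa_k. \tag{5.10}$$

Thus $h_k\perp g_k$ and $\|h_k\|\le1$. For $k\ge K$ we have $h_k=0$. For $k<K$, (5.3) gives

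$$u_k-u_{k-1}=-\frac{g_k}{\|g_k\|^2},\qquad \langle h_k,u_{k-1}\rangle=-\frac{b_k}{\kappa_k}\big(S_{k-1}+\|y_k\|^2B_{k-1}\big). \tag{5.11}$$

In both ranges, therefore,

$$\langle h_k,u_k\rangle=\langle h_k,u_{k-1}\rangle\le0. \tag{5.12}$$

The vector $h_k$ is a fixed smooth function of $(y_k,b_k)$, and this pair lies in the compact convex set $\{\|y\|\le1,\ 0\le b\le1\}$. So (5.8) implies

$$\|h_{k+1}-h_k\|\le C(t_{k+1}-t_k)\qquad(0\le k<K). \tag{5.13}$$

*Step 3: extension of the data.* Divide $[0,T]$ into closed intervals $I_2,\dots,I_m$ of length $T/(m-1)$, and put

$$\chi_i(t)=\max\{0,\ 1-\operatorname{dist}(t,I_i)\}.$$

Fix $i\in\{2,\dots,m\}$. For $0\le k\le K$, define

$$G_k=\chi_i(t_k)h_k,\qquad f_k=-\sum_{j=k}^{K-1}\langle G_j,x_{j+1}-x_j\rangle.$$

By (5.12), $f_0\ge f_1\ge\dots\ge f_K=0$. Only indices with $\operatorname{dist}(t_j,I_i)<1$ contribute to $f_0$. Hence (5.7) and (5.8) give

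$$f_0\le C\Big(\frac T{m-1}+3\Big). \tag{5.14}$$

Let $0\le j<l\le K$. Since $\chi_i$ is $1$-Lipschitz with values in $[0,1]$, (5.13) yields

$$\|G_l-G_j\|\le C(t_l-t_j). \tag{5.15}$$

For $k\in\{j,l\}$, (5.8) and (5.15) then give

$$|f_l-f_j-\langle G_k,x_l-x_j\rangle|=\Big|\sum_{\ell=j}^{l-1}\langle G_\ell-G_k,x_{\ell+1}-x_\ell\rangle\Big|\le C(t_l-t_j)^2. \tag{5.16}$$

Consider the closed set $X=\{x_0,\dots,x_{K-1}\}\cup\{(y,t):t\ge T\}$. Prescribe the value $f_k$ and the gradient $G_k$ at $x_k$ for $k<K$, and prescribe value and gradient zero on the half-space. This agrees with $f_K=0$ and $G_K=0$ at $x_K$.

We check the hypotheses of Proposition 2.4 with an absolute constant $\Gamma$. For two of the points $x_0,\dots,x_{K-1}$ they follow from (5.15) and (5.16), because $t_l-t_j\le\|x_l-x_j\|$. For two points of the half-space they are trivial. For the remaining pairs, take $l=k=K$ in (5.15) and (5.16) to get

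$$\|G_j\|\le C(T-t_j),\qquad |f_j|\le C(T-t_j)^2.$$

These bounds suffice, since every point of the half-space is at distance at least $T-t_j$ from $x_j$.

We obtain an extension $H_i$ whose gradient is $\Lambda$-Lipschitz, where $\Lambda\ge1$ is an absolute constant. Put $H_1=0$ and $\chi_1=0$. All $x_k$ with $k\ge K$ lie in the half-space, so

$$\nabla H_i(x_k)=\chi_i(t_k)h_k,\qquad 0\le H_i(x_{k+1})\le H_i(x_k)\qquad(i\in\Xi_m,\ k\ge0). \tag{5.17}$$

*Step 4: the objectives.* For $x=(y,t)$, define

$$F_i(x)=\tfrac12\|y\|^2+H_i(x)+\Lambda\operatorname{dist}(x,Z)^2\qquad(i\in\Xi_m).$$

Since $Z$ is closed and convex, each $\nabla F_i$ is Lipschitz with constant $L_0=1+3\Lambda$.

By (5.7), a point of $Z$ either lies in the half-space $t\ge T$ or is within distance $3$ of one of $x_0,\dots,x_K$. Hence $H_i\ge-C$ and $\|\nabla H_i\|\le C$ on $Z$. If $\operatorname{dist}(x,Z)=s$, Taylor's inequality at the nearest point of $Z$ gives

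$$F_i(x)\ge-C-Cs+\tfrac\Lambda2s^2.$$

Thus $F_i$ is coercive and bounded below by an absolute constant. By (5.9) and (5.14), there is an absolute constant $C_0$ such that

$$F_i(x_0)-\min F_i\le\Delta_0:=C_0\frac{m+\log(1/\delta)}m\qquad(i\in\Xi_m). \tag{5.18}$$

*Step 5: the run.* We apply Lemma 5.1 with $q_k=\|g_k\|^2$. The last term of $F_i$ and its gradient vanish at all iterates. So condition (a) follows from (5.2) and (5.17), and

$$\nabla F_i(x_k)=(y_k,0)+\chi_i(t_k)h_k.$$

By (5.12), each of the three maxima in (b) is attained at $i=1$. Lemma 5.2 shows that they have the required values.

If $k<K$, then $\chi_i(t_k)=1$ for some $i$, so $\mathcal C(x_k)$ is the segment from $g_k-h_k$ to $g_k$. Since $h_k\perp g_k$, we get $v(x_k)=-g_k$. By (5.11), $w_k=v(x_k)$.

If $k\ge K$, then all gradients at $x_k$ equal $g_k=(y_k,0)$, so again $v(x_k)=-g_k$. Here $w_k=(-y_k+\sqrt\delta Ry_k,0)$, and

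$$\varphi_{x_k}(w_k)=-\|y_k\|^2+\tfrac{1+\delta}2\|y_k\|^2=(1-\delta)\theta(x_k).$$

So (c) holds for all $k$, and we have a run with exact line searches. By (5.6) and (5.10), $\|v(x_k)\|^2\ge e^{-3}/3$ throughout this run.

*Step 6: scaling.* For $a,b>0$, the sequences $bx_k$, $(a/b)w_k$, $(a/b)d_k$ and $(b^2/a)\alpha_k$ form a run with exact line searches for $x\mapsto aF(x/b)$. Take $a=\Delta/\Delta_0$ and $b^2=aL_0/L$. The scaled problem has the constants $L$ and $\Delta$, and $\|v(x_k)\|^2$ is multiplied by $a^2/b^2=L\Delta/(L_0\Delta_0)$. By (5.18), the theorem holds with $c_1=e^{-3}/(3L_0C_0)$. □

**Remark 5.8.** (i) Let $\rho\le1/2$, $m\ge2$, $\delta\le1/2$ and $\varepsilon^2\le c_1L\Delta/2$. By Theorem 5.7, an iterate with $\|v(x_k)\|\le\varepsilon$ can be guaranteed only if $\log(1/\delta)\ge c_1mL\Delta/(2\varepsilon^2)$. By Theorem 4.5, it is guaranteed if $\log(1/\delta)\ge C_1mL\Delta/\varepsilon^2$.

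(ii) Replace $v(x_k)$ by $w_k$ in the Fletcher-Reeves, conjugate descent and DY parameters of [11]. They become

$$\frac{q_k}{q_{k-1}},\qquad \frac{q_k}{p_{k-1}},\qquad \frac{q_k}{\mathcal Q(x_k,d_{k-1})+p_{k-1}}.$$

Along the runs of Lemma 5.1 all three equal (3.3), and the strong Wolfe conditions hold. So every counterexample in this section also applies to these methods.

(iii) For the DY parameter under the strong Wolfe conditions, the denominator in (ii) lies in $[(1-\sigma)p_{k-1},(1+\sigma)p_{k-1}]$. Sublinearity then gives $p_k\ge\beta_kp_{k-1}\ge q_k/(1+\sigma)$, which is Lemma 3.2 with $c=1/(1+\sigma)$. Section 4 uses $\beta_k$ only through that lemma. Hence Theorems 4.3, 4.5, 5.4 and 5.7 all hold for that method too.

## 6. Conclusions

The sufficient descent property of NMDY survives any fixed relative tolerance $\delta<1$ in the direction subproblem, but its global convergence does not. Under Conditions A1 and A2 and for $\rho\le1/2$, condition (1.2) characterizes the positive tolerances, bounded away from $1$, that guarantee convergence. For $m\ge2$ and a constant tolerance $\delta\le1/2$, the worst-case attainable accuracy has the order (1.3). Neither restriction applies to directions formed from feasible dual weights, which is a reason to implement the method in that form.

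These are worst-case statements, and we make no claim about the errors of any particular solver. The objectives in Theorem 5.7 need not be convex, and we have not determined the sharp attainable accuracy for convex problems or for $m=1$.
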